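# A Simultaneous Brøndsted–Rockafellar Theorem for $\varepsilon k^0$-Subdifferentials on Finite-Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henkel's density theorem approximates an $\varepsilon k^0$-subgradient of a convex function $f$ with values in a Banach lattice $Y$ by an operator which is a subgradient at a nearby point after scalarization with one positive functional. The point depends on the functional. We estimate how many points are needed in the worst case for all positive functionals together. We assume that $f$ is 1-Lipschitz on a space of fixed finite dimension $d$, that $\dim Y\ge 2d$, and that a small additional error $\delta$ is allowed. Up to a polylogarithmic factor, the answer is the $d$-th power of the greatest length of an increasing chain in the unit ball of $Y$ whose steps have norm of order $\delta$. This gives $(n/\delta)^d$ for $l_\infty^n$ and $\delta^{-pd}$ for infinite-dimensional $L_p$, $1\le p<\infty$. For infinite-dimensional $C(Q)$ there is no bound, and on an infinite-dimensional domain no finite set need suffice.

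**Keywords:** *Subdifferentials, ε-subdifferentials, Banach lattices, scalarization, almost stationary points, lower bounds*

**AMS subject classification:** 90 C 25, 90 C 29, 90 C 48, 46 B 42

## 1. Introduction

By the theorem of Brøndsted and Rockafellar [2], an $\varepsilon$-subgradient of a proper lower semicontinuous convex function on a Banach space is close to a subgradient at a nearby point. For functions with values in ordered spaces, $\varepsilon$-subdifferentials were studied by Kutateladze [7] and Tammer [12], among others. Henkel [6] extended the theorem of [2] to this setting, using subdifferentials introduced by Thierfelder [13].

To describe that result, let $X$ be a Banach space, $Y$ a Banach lattice with cone $K$, and $f:X\to Y$ continuous and $K$-convex. Let $k^0\in K$ have norm one, and suppose that $T_0\in L(X,Y)$ satisfies

$$T_0(h)\le_K f(x_0+h)-f(x_0)+\varepsilon k^0\qquad(h\in X).$$

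Assume that $K$ has a weakly compact base, and that $Y$ is order complete or $X$ is a Gâteaux differentiability space. Then [6: Theorem 2] gives, for each $\mu>0$, a strictly positive functional $z^*$, a point $x$ and an operator $T$ with

$$z^*\circ T\in\partial(z^*\circ f)(x),\qquad \|x-x_0\|\le\frac1\mu,\qquad \|T-T_0\|\le\mu\varepsilon. \tag{1}$$

The hypothesis concerns all positive functionals, but the conclusion concerns only one. The proof allows $z^*$ to be prescribed, and Henkel observes there that $x$ then depends on $z^*$.

This dependence cannot be removed. For $f(x)=(|x-\varepsilon|,|x+\varepsilon|)\in l_\infty^2$ and $k^0=(1,1)$, the zero operator is an $\varepsilon k^0$-subgradient at $0$, yet at every $x\in\mathbb R$ one component has slope $\pm1$. Stronger failures for pairs of lower semicontinuous functions were found by Phelps [9]. We therefore ask *how many* points are needed to obtain (1) for all positive $z^*$, with $\mu\varepsilon+\delta$ in place of $\mu\varepsilon$.

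For a 1-Lipschitz function into $l_\infty^n$ and a fixed $T_0$, a $\delta$-net of the weights $z^*$ gives $O(\delta^{-(n-1)})$ points. If $\dim Y=\infty$, it gives no finite bound. Sets that approximate the optimal *values* of all weighted sums are studied by Diakonikolas and Yannakakis [3] and Helfrich et al. [5]. The grid of weights in [5] is also exponential in the number of objectives. Moreover, a nearly optimal value does not imply a small subgradient.

Subgradients are harder to control uniformly. Tian and Royset [14] showed that the uniform law of large numbers for subdifferentials of random Lipschitz convex functions holds on the line and fails in the plane. Areces, Duchi and Sommers [1] study how to find a point with a small subgradient for a single stochastic convex objective. We know of no earlier estimate for our question beyond the net of weights.

In Section 2 we collect the required notions and define the chain length $m_Y(\delta)$ of a Banach lattice. Let $N$ denote the number of points needed in the worst case for 1-Lipschitz functions. In Section 3 we prove, for $\dim X=d<\infty$, $\dim Y\ge 2d$ and $0<\delta\le(100d^3)^{-1}$, that

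$$m_Y(100d^3\delta)^d\ \le\ N\ \le\ C_d\,m^d(\log m)^{2d^2+d},\qquad m=m_Y\Big(\frac{\delta}{144d^2}\Big). \tag{2}$$

Thus, for fixed $d$, the number is polynomial in the number of objectives. It is polynomial in $1/\delta$ even for $Y=L_p$ with $p<\infty$, and (2) determines the exponents exactly.

The lower bound is Theorem 1. The main step towards the upper bound is Theorem 2, which constructs a small set containing an almost stationary point of every admissible convex summand of a given convex function. Theorem 3 deduces the upper bound, with one set for all $T_0$ and $k^0$. It also gives a probabilistic version without logarithmic loss. We do not know whether the logarithmic factor in (2) can be removed.

## 2. Preliminaries

All spaces are real and non-zero. Throughout, $X$ is a Banach space and $Y$ is a Banach lattice with cone $K$. We write $K^*$ for the dual cone and $(K^*)^0$ for the set of strictly positive functionals. A function $f:X\to Y$ is *$K$-convex* if it satisfies the convexity inequality for the order $\le_K$. The symbol $C_d$ denotes constants depending only on $d$.

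**Definition 1.** Let $f:X\to Y$ be $K$-convex, $\varepsilon>0$, $k^0\in K\setminus\{0\}$ and $z^*\in K^*\setminus\{0\}$. We set

$$\partial^{\le}_{\varepsilon k^0}f(x)=\big\{T\in L(X,Y): T(h)\le_K f(x+h)-f(x)+\varepsilon k^0\text{ for all }h\in X\big\},$$

$$\partial^{z^*}f(x)=\big\{T\in L(X,Y): z^*\circ T\in\partial(z^*\circ f)(x)\big\}.$$

A point $x$ *serves* the pair $(T_0,z^*)$ *with accuracy* $\alpha$ if some $T\in\partial^{z^*}f(x)$ satisfies $\|T-T_0\|\le\alpha$.

The subdifferential $\partial^{(\not>)}f(x)$ in Henkel's theorem is the union of the sets $\partial^{z^*}f(x)$ over $(K^*)^0$. Their intersection over $K^*\setminus\{0\}$ is the usual subdifferential $\partial^{\le}f(x)$.

**Lemma 1.** *For $T_0\in L(X,Y)$ and $z^*\in K^*\setminus\{0\}$,*

$$\|z^*\|\operatorname{dist}\big(T_0,\partial^{z^*}f(x)\big)=\operatorname{dist}\big(z^*\circ T_0,\partial(z^*\circ f)(x)\big).$$

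**Proof.** The inequality $\ge$ is clear. Conversely, let $x^*\in\partial(z^*\circ f)(x)$ and $z^*(y)=1$. Then $T=T_0+(x^*-z^*\circ T_0)(\cdot)\,y$ belongs to $\partial^{z^*}f(x)$, and $\|y\|$ can be taken arbitrarily close to $1/\|z^*\|$. ∎

**Definition 2.** For $0<\delta\le1$, the *chain length* $m_Y(\delta)$ is the supremum of all $m$ for which there are $y_1,\dots,y_m\in K$ with

$$\|y_i\|\ge\delta\quad(1\le i\le m),\qquad \|y_1+\dots+y_m\|\le1.$$

Taking equal elements shows that $m_Y(\delta)\ge\lfloor1/\delta\rfloor$.

**Example 1.** a) For $Y=l_\infty^n$ we have $m_Y(\delta)=n\lfloor1/\delta\rfloor$. Indeed, each $y_i$ has a coordinate of size at least $\delta$, and each coordinate can be used $\lfloor1/\delta\rfloor$ times.

b) For an infinite-dimensional space $L_p$ with $1\le p<\infty$ we have $m_Y(\delta)=\lfloor\delta^{-p}\rfloor$. Here $\sum\|y_i\|^p\le\|\sum y_i\|^p$, with equality for disjoint elements.

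c) For $c_0$ and for infinite-dimensional spaces $C(Q)$ and $L_\infty$, disjoint unit vectors give $m_Y(\delta)=\infty$.

**Lemma 2** (see, e.g., Meyer-Nieberg [8]). *The following hold in every Banach lattice $Y$.*

(i) *If $\dim Y\ge n$, then $K$ contains $n$ pairwise disjoint non-zero elements.*

(ii) *The ideal generated by $u\in K\setminus\{0\}$ is lattice isomorphic to a space $C(Q)$, with $Q$ compact Hausdorff and $u$ corresponding to $1$.*

(iii) *For $z_1^*,\dots,z_k^*\in K^*$ and $u\in K$,*

$$(z_1^*\vee\dots\vee z_k^*)(u)=\sup\Big\{\sum z_i^*(y_i): y_i\in K,\ \sum y_i=u\Big\}.$$

(iv) *For $y\in K\setminus\{0\}$ there is $y^*\in K^*$ of norm one with $y^*(y)=\|y\|$ which vanishes on all elements disjoint from $y$.*

For (iv), take a positive norming functional $z^*$ and put $y^*(a)=\sup_n z^*(a\wedge ny)$ for $a\in K$.

If $\dim X=d$, we use an Auerbach basis to identify $X$ and $X^*$ with $\mathbb R^d$. Then

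$$|x|_\infty\le\|x\|\le|x|_1\quad(x\in X),\qquad |p|_\infty\le\|p\|\le|p|_1\quad(p\in X^*). \tag{3}$$

We freely use the sum rule for subdifferentials of finite convex functions and the optimality condition on an affine subspace (see Rockafellar [11]). We also need the Monge–Ampère measure.

**Lemma 3** (see, e.g., Figalli [4: Chapter 2]). *For convex $F:\mathbb R^d\to\mathbb R$, the formula $\omega_F(E)=\operatorname{vol}\bigcup_{x\in E}\partial F(x)$ defines a Borel measure. For two such functions, $\omega_{F_1+F_2}\ge\omega_{F_1}+\omega_{F_2}$.*

## 3. The number of points in the density theorem

**3.1 The lower bound.** One $\varepsilon k^0$-subgradient suffices to force many points, even if the points may be chosen anywhere in $X$.

**Theorem 1.** *Let $\dim X=d<\infty$, $\dim Y\ge2d$, $\varepsilon>0$ and $0<\delta\le(100d^3)^{-1}$. Let $m\le m_Y(100d^3\delta)$ be a positive integer. Then there are a 1-Lipschitz $K$-convex function $f:X\to Y$, a unit vector $k^0\in K$, and $m^d$ functionals $z_\iota^*\in K^*\setminus\{0\}$ such that:*

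(i) $0\in\partial^{\le}_{\varepsilon k^0}f(0)$.

(ii) *All points serving $(0,z_\iota^*)$ with accuracy $2\delta$ lie in an open cube $Q_\iota$, and these cubes are pairwise disjoint.*

*If $(K^*)^0\ne\emptyset$, the functionals can be taken from $(K^*)^0$.*

**Proof.** Put $\beta=100d^3\delta$. We first find pairwise disjoint unit vectors $e_1,\dots,e_d\in K$ and elements $y_1,\dots,y_m\in K$, disjoint from all the $e_j$, with

$$\|y_i\|\ge\beta/4,\qquad\Big\|\sum y_i\Big\|\le1. \tag{4}$$

Choose $a_1,\dots,a_m\in K$ with $\|a_i\|\ge\beta$ and $\|\sum a_i\|\le1$. Choose pairwise disjoint non-zero $g_1,\dots,g_{2d}\in K$. Represent the ideal generated by $u=\sum a_i+\sum g_j$ as $C(Q)$. For small $c>0$, the elements $(g_j-cu)^+$ are non-zero and the closed sets $\{g_j\ge c\}$ are pairwise disjoint. Take a continuous $\chi:Q\to[0,1]$ equal to $0$ on the first $d$ of these sets and to $1$ on the others.

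For each $i$, one of $\chi a_i$ and $(1-\chi)a_i$ has norm at least $\beta/2$. By symmetry we may assume that $\|\chi a_i\|\ge\beta/2$ for at least $m/2$ indices. Split each of these elements into two equal halves, and let $y_1,\dots,y_m$ be $m$ of the halves. For $j\le d$, let $e_j$ be the normalization of $(g_j-cu)^+$. This gives (4) and the required disjointness. Let $y_i^*$ and $e_j^*$ be the functionals from Lemma 2(iv).

Now set

$$h(t)=\int_0^t\min(s^+,1)\,ds,\qquad \varphi(t)=\sum_{i=1}^m h(t-i+1)\,y_i,$$

$$f(x)=\frac1{2d}\sum_{j=1}^d\big[\varphi(x_j)+(m-x_j)^+e_j\big].$$

The function $f$ is $K$-convex and takes its values in $K$. It is 1-Lipschitz by (3) and (4). With $\varepsilon_0=\|f(0)\|>0$ and $k^0=f(0)/\varepsilon_0$, assertion (i) holds for $\varepsilon_0$.

For $\iota=(i_1,\dots,i_d)\in\{1,\dots,m\}^d$ define

$$w^*=\sum_{j=1}^d y_{i_j}^*,\qquad c_j=w^*\big(\varphi'(i_j-\tfrac12)\big),\qquad z_\iota^*=w^*+\sum_{j=1}^d c_je_j^*.$$

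Since $0\le c_j\le d$, we have $0<\|z_\iota^*\|\le2d^2$. Disjointness gives

$$(z_\iota^*\circ f)(x)=\frac1{2d}\sum_{j=1}^d\psi_j(x_j),\qquad \psi_j(t)=w^*(\varphi(t))+c_j(m-t)^+.$$

If $t\ge i_j$, every subgradient of $\psi_j$ at $t$ is at least

$$w^*\big(\varphi'(t)-\varphi'(i_j-\tfrac12)\big)\ge\tfrac12w^*(y_{i_j})\ge\beta/8.$$

If $t\le i_j-1$, then $t<m$, and in the same way $\psi_j'(t)\le-\beta/8$.

Hence, outside $Q_\iota=\prod_j(i_j-1,i_j)$, every subgradient of $z_\iota^*\circ f$ has norm at least $\beta/(16d)$. By Lemma 1,

$$\operatorname{dist}\big(0,\partial^{z_\iota^*}f(x)\big)\ge\frac{\beta}{32d^3}>3\delta\qquad(x\notin Q_\iota).$$

This proves (ii). Adding a positive functional of norm $\gamma$ to $z_\iota^*$ changes its norm and the scalar subgradients by at most $\gamma$. So (ii) persists for small $\gamma$, which proves the last assertion.

Finally, replace $f$ by $\lambda f(\cdot/\lambda)$ and $Q_\iota$ by $\lambda Q_\iota$, where $\lambda=\varepsilon/\varepsilon_0$. ∎

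On an infinite-dimensional domain, finitely many points may not suffice.

**Example 2.** Let $X=l_2$ and $Y=l_2\oplus_2l_2$. Choose $a\in l_2$ with strictly positive coordinates and $\|a\|=\varepsilon$, and put

$$f(x)=\tfrac1{\sqrt2}\big(|x-a|,|x+a|\big).$$

Then $f$ is 1-Lipschitz and $K$-convex, and $0\in\partial^{\le}_{\varepsilon k^0}f(0)$ for the unit vector $k^0=f(0)/\varepsilon$. For $i\ne j$ there is $z_{ij}^*\in K^*$ of norm one with

$$(z_{ij}^*\circ f)(x)=\tfrac12\big(|x_i-a_i|+|x_j+a_j|\big).$$

A point serving $(0,z_{ij}^*)$ with accuracy less than $\frac12$ must satisfy $x_i=a_i$ and $x_j=-a_j$. If $H$ is finite, there are $i\ne j$ with $\{x\in H:x_i=a_i\}=\{x\in H:x_j=a_j\}$. No point of $H$ serves this pair with such accuracy.

**3.2 Almost stationary points of convex summands.** In this subsection all functions are real-valued on $\mathbb R^d$, and $|x|$ stands for $|x|_\infty$. Diameters refer to this norm. For convex $G$ put

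$$E(G)=\{x: |p|_1\le1\text{ for some }p\in\partial G(x)\}.$$

This set is closed.

A *flat* is an affine subspace $A$ obtained by fixing some of the coordinates. We write $|p|_A$ for the sum of $|p_i|$ over the free coordinates of $A$.

Suppose that $G$ is convex and $G-|\cdot|$ is bounded below. Let $a$ minimize $G$ on $A$, and define

$$\Psi(\lambda)=\max_{x\in A}\big[\lambda|x-a|-G(x)+G(a)\big]\qquad(0\le\lambda<1). \tag{5}$$

The maximum is attained. The function $\Psi$ is convex and non-decreasing, with $\Psi(0)=0$. The next lemma fixes one more coordinate while keeping control of the subgradient in that coordinate.

**Lemma 4.** *In this situation, let $0<\tau\le1$, $0<\eta\le\tau/32$ and $\tau/2\le\lambda\le\tau-4\eta$. Suppose that $r>0$ satisfies*

$$\Psi(\tau/2)\le8\tau r,\qquad 4\tau r\le\Psi(\lambda).$$

*Then there are a free coordinate $i$ and a number $t\in r\mathbb Z$ such that $A'=\{x\in A:x_i=t\}$ has the following property. If $\xi\in A'$, $p\in\partial G(\xi)$ and $|p|_{A'}\le\eta$, then*

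$$|p|_A\le\lambda+4\eta \tag{6}$$

*and*

$$G(x)-G(\xi)\ge\lambda'|x-\xi|-\Psi(\lambda')-80\tau r\qquad(x\in A,\ 0\le\lambda'<\tau). \tag{7}$$

**Proof.** Let $e$ attain the maximum defining $\Psi(\lambda)$. Then $\tau|e-a|\ge\Psi(\lambda)$, so $|e-a|\ge4r$. Choose $i$ and a sign $\sigma$ with $\sigma(e_i-a_i)=|e-a|$. Choose $t\in r\mathbb Z$ such that $t'=\sigma(t-a_i)$ lies in $[r,2r)$.

To verify the estimates we may translate, reflect and add a constant. So assume $a=0$, $G(0)=0$ and $\sigma=1$. Then $e_i=|e|$ and $\xi_i=t'\le|e|/2$. By (5),

$$\begin{aligned}\lambda|e|-\Psi(\lambda)=G(e)&\ge G(\xi)+\langle p,e-\xi\rangle\\&\ge\lambda|\xi|-\Psi(\lambda)+p_i(|e|-t')-\eta(|e|+|\xi|).\end{aligned}$$

Since $|\xi|\ge t'$ and $\lambda\ge\eta$, it follows that

$$p_i\le\lambda+\eta\,\frac{|e|+t'}{|e|-t'}\le\lambda+3\eta.$$

Applying the subgradient inequality at the origin gives

$$G(\xi)\le\langle p,\xi\rangle\le p_it'+\eta|\xi|. \tag{8}$$

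Also $G(\xi)\ge\eta|\xi|-\Psi(\eta)$, and convexity gives $\Psi(\eta)\le(2\eta/\tau)\Psi(\tau/2)\le16\eta r$. Therefore $p_i\ge-16\eta\ge-\lambda$. This proves (6), and in particular $|p|_A\le\tau$.

From (5) and (8) we now obtain

$$\tfrac\tau2|\xi|-8\tau r\le G(\xi)\le2\tau r+\eta|\xi|.$$

Thus $|\xi|\le40r$, and $G(\xi)\le\langle p,\xi\rangle\le40\tau r$. Together with $G(x)\ge\lambda'|x|-\Psi(\lambda')$, these bounds give (7). ∎

**Theorem 2.** *Let $F:\mathbb R^d\to\mathbb R$ be convex, $\Omega\subset\mathbb R^d$ open and $M\ge2$. Assume that $|v|_1\le M$ whenever $x\in\Omega$ and $v\in\partial F(x)$. Let $\mathcal G$ be a non-empty family of convex functions $G$ such that*

(i) *$F-G$ is convex,*

(ii) *$G-|\cdot|$ is bounded below,*

(iii) *$E(G)\subset\Omega$.*

*Then there is a set $H\subset\Omega$ of at most $C_dM^d(\log M)^{2d^2+d}$ points which meets $E(G)$ for every $G\in\mathcal G$. There is also a Borel probability measure $\nu$ on $\Omega$ with $\nu(E(G))\ge M^{-d}$ for every $G\in\mathcal G$.*

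**Proof.** The measure comes from Aleksandrov's classical argument. Let $V$ be the volume of $\{|p|_1<1\}$. By (ii), each point of this ball is a subgradient of $G$ at some point, which then lies in $E(G)$. Lemma 3 gives $\omega_F(E(G))\ge\omega_G(E(G))\ge V$, while $\omega_F(\Omega)\le M^dV$. Take for $\nu$ the normalized restriction of $\omega_F$ to $\Omega$.

To obtain $H$, we construct for each $G$ a point $\xi\in E(G)$ by fixing one coordinate at a time. We then show that two rounded subgradients at $\xi$ leave only $O(\log M)$ possibilities at each stage.

*Step 1: Data independent of $G$.* Let $s\ge2$ be the least integer such that, with $J=16s$,

$$(5dMJ^d)^d<2^s-1.$$

Then $J\le C_d\log M$. Put

$$W=(dJ^d)^{-1}\mathbb Z^d\cap[-M-2,M+2]^d.$$

This set has at most $(5dMJ^d)^d$ elements.

For a flat $A$ of codimension $k<d$, set $\tau=J^{-k}$ and $\eta=\tau/J$. For $w\in W$, let $S_A(w)$ be the set of all $x\in A$ satisfying

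$$F(x)-F(x')\le\langle w,x-x'\rangle+\eta|x-x'|\qquad\text{for all }x'\in A.$$

If $S_A(w)$ has finite positive diameter, let $\rho_A(w)$ be the integer power of $2$ with

$$168J\rho_A(w)\le\operatorname{diam}S_A(w)<336J\rho_A(w).$$

For this flat, list the distinct numbers $\rho_A(w)$ as $\rho_1<\rho_2<\cdots$. The list has fewer than $2^s-1$ terms.

*Step 2: Construction of $\xi$.* Fix $G\in\mathcal G$ and start with $A_0=\mathbb R^d$. Suppose that $A=A_k$, of codimension $k$, has been constructed. If $k=d$, stop and let $\xi$ be its only point. Otherwise choose a minimizer $a$ of $G$ on $A$, form $\Psi$ by (5), and put

$$\lambda_j=\frac\tau2+7j\eta,\qquad b_j=\frac{\Psi(\lambda_j)}{4\tau}\qquad(0\le j\le s).$$

Note that $\lambda_s=15\tau/16$. If $b_0=0$, stop and put $\xi=a$.

If $b_0>0$, let $n_j$ be the number of terms $\rho_l$ in $(b_0/2,b_j]$. There is $j<s$ with

$$n_{j+1}\le2n_j, \tag{9}$$

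since otherwise $n_s\ge2^s-1$. Fix such a $j$ and choose $r$ as follows.

- If $n_j=0$, let $r$ be the integer power of $2$ in $(b_0/2,b_0]$.
- If $n_j>0$, take the integer $h$ with $2^h\le n_j<2^{h+1}$, so that $0\le h<s$. Let $r=\rho_l\in(b_0/2,b_j]$ with $l$ divisible by $2^h$. This is possible because there are $n_j$ consecutive indices to choose from.

In both cases $r$ is a power of $2$ and $b_0/2<r\le b_j$. Thus Lemma 4 applies with $\lambda=\lambda_j$. Let $A_{k+1}$ be the flat it provides.

The final point $\xi$ minimizes $G$ on the last flat. Hence some $p\in\partial G(\xi)$ vanishes in all free coordinates of that flat. Backward induction using (6) gives $|p|_{A_k}\le J^{-k}$ for every constructed flat. In particular $\xi\in E(G)$. Moreover, (6) and (7) hold for this $p$ and $\xi$ at every stage where Lemma 4 was used.

Let $H$ consist of these points $\xi$, one for each $G\in\mathcal G$.

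*Step 3: The label of $G$.* Choose $q\in\partial(F-G)(\xi)$ and put $v=p+q\in\partial F(\xi)$. Since $\xi\in\Omega$, we have $|v|_1\le M$ and $|q|_1\le M+1$. Choose $\bar v,\bar q\in W$ with

$$|\bar v-v|_1\le J^{-d},\qquad|\bar q-q|_1\le J^{-d},$$

and call $(\bar v,\bar q)$ the *label* of $G$. As $|\bar v-\bar q|_1\le2$, the number of labels is at most

$$(5dMJ^d)^d(5dJ^d)^d. \tag{10}$$

Consider a constructed flat $A=A_k$ with $k<d$. Since $J^{-d}\le\eta$ and $v\in\partial F(\xi)$, we have $\xi\in S_A(\bar v)$. The choice of $q$ gives

$$F(x)-F(\xi)\ge G(x)-G(\xi)+\langle q,x-\xi\rangle.$$

By this inequality and (ii), $F-\langle\bar q,\cdot\rangle$ attains its minimum on $A$. So $S_A(\bar q)\ne\emptyset$. The same inequality yields

$$G(x)-G(\xi)\le\big(|w-q|_A+\eta\big)|x-\xi|\qquad(x\in S_A(w)). \tag{11}$$

If the construction stops at $A$, then $G(x)-G(\xi)\ge\frac\tau2|x-\xi|$ on $A$. In that case (11) gives

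$$S_A(\bar q)=\{\xi\}. \tag{12}$$

Suppose that it continues. For $x\in S_A(\bar q)$, combine (11) with (7) for $\lambda'=\tau/2$. We get $(\tau/2-2\eta)|x-\xi|\le88\tau r$, and hence

$$|x-\xi|\le352r\qquad(x\in S_A(\bar q)). \tag{13}$$

Further, (6) gives $|\bar v-q|_A\le\lambda_j+5\eta$. For $x\in S_A(\bar v)$, combine (11) with (7) for $\lambda'=\lambda_{j+1}$. We get

$$\eta|x-\xi|\le4\tau b_{j+1}+80\tau r\le84\tau b_{j+1}.$$

Therefore

$$\operatorname{diam}S_A(\bar v)\le168Jb_{j+1}. \tag{14}$$

*Step 4: Counting.* Fix a label and a flat $A$ of codimension less than $d$. Consider all $G$ with this label whose construction passes through $A$. By (12), all constructions that stop at $A$ give the same point.

For the others, the next flat is $\{x\in A:x_i=t\}$, where $t=\xi_i\in r\mathbb Z$. Fix $i$. There are three cases.

(α) The set $S_A(\bar v)$ is a single point. This point is $\xi$, so $t$ is determined.

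(β) The number $\rho=\rho_A(\bar v)$ is defined and $\rho\le r$. Both are powers of $2$, so $t\in\rho\mathbb Z$. Also, $t$ lies in the $i$-th coordinate projection of $S_A(\bar v)$. This leaves at most $336J+1$ values.

(γ) The number $\rho=\rho_A(\bar v)$ is defined and $\rho>r$. By (14), $\rho\in(b_0/2,b_{j+1}]$. Thus $n_{j+1}>0$, and (9) gives $n_j>0$. So $r=\rho_l$ with $l$ divisible by $2^h$. Write $\rho=\rho_{l'}$, where $l'$ depends only on $A$ and $\bar v$. Then

$$0<l'-l<n_{j+1}\le2n_j<4\cdot2^h.$$

For each of the $s$ values of $h$ there are at most four such $l$. Hence there are at most $4s$ values of $r$. Fix one point of $S_A(\bar q)$. By (13), $t$ is within $352r$ of its $i$-th coordinate, which leaves at most $705$ values of $t$ for each $r$.

These cases are exhaustive, because $S_A(\bar v)$ is non-empty and bounded. The number of possible outcomes at $A$ is therefore at most

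$$1+d\,(336J+2+2820s)\le600dJ.$$

There are at most $d$ stages, so each label yields at most $(600dJ)^d$ points. By (10), $H$ has at most $(15000d^3)^dM^dJ^{2d^2+d}$ elements. ∎

**3.3 A simultaneous density result.** To apply Theorem 2, we show that all normalized scalarizations of $f$ are, up to a small Lipschitz error on a ball, summands of one convex function. The first lemma is the classical proof of local Lipschitz continuity, carried out in the order of $Y$.

**Lemma 5.** *Let $\dim X=d<\infty$ and $R>0$. Let $f:X\to Y$ be $K$-convex with $\|f(x)\|\le\|x\|$ for $\|x\|\le3dR$. Then there is $u\in K$ with $\|u\|\le12d^2$ and*

$$|f(x')-f(x)|\le_K\|x'-x\|\,u\qquad(\|x\|,\|x'\|\le2R).$$

**Proof.** Let $a$ be the sum of $|f(c)|$ over the $2d$ vertices $c$ of the polytope $\{|x|_1\le3dR\}$. Then $\|a\|\le6d^2R$. By (3), the polytope contains the ball of radius $3R$. On that ball, convexity gives $f(x)\le_K a$ and $f(x)\ge_K-f(-x)\ge_K-a$.

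For distinct $x,x'$ of norm at most $2R$, put $x''=x'+R(x'-x)/\|x'-x\|$. Then

$$\frac{f(x')-f(x)}{\|x'-x\|}\le_K\frac{f(x'')-f(x')}{R}\le_K\frac{2a}R.$$

Exchanging $x$ and $x'$ proves the assertion with $u=2a/R$. ∎

The second lemma is an elementary relative of Pisier's factorization theorem [10].

**Lemma 6.** *Let $u\in K$, $\|u\|\le U$, $0<\gamma\le U$ and $m=m_Y(\gamma/U)<\infty$. Then there is $w^*\in K^*$ with $w^*(u)\le2\gamma m$ such that*

$$(z^*-w^*)^+(u)\le2\gamma\qquad(z^*\in K^*,\ \|z^*\|\le1).$$

**Proof.** Let $u=y_1+\dots+y_k$ with $y_i\in K$. Split each $y_i$ of norm at least $\gamma$ into $\lfloor\|y_i\|/\gamma\rfloor$ equal parts. By Definition 2 there are at most $m$ parts in all. Hence $\sum\|y_i\|\le\gamma(m+k)$. For positive functionals of norm at most one, Lemma 2(iii) now gives

$$(z_1^*\vee\dots\vee z_k^*)(u)\le\gamma(m+k).$$

Start with $w_0^*=0$. As long as some such functional $z^*$ satisfies $(z^*-w_k^*)^+(u)>2\gamma$, put

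$$w_{k+1}^*=w_k^*\vee z^*=w_k^*+(z^*-w_k^*)^+.$$

At every stage, $2\gamma k\le w_k^*(u)\le\gamma(m+k)$. The process therefore stops at some $k\le m$, and $w^*=w_k^*$ has the required properties. ∎

We can now prove the main result.

**Theorem 3.** *Let $\dim X=d<\infty$, $x_0\in X$, $\varepsilon,\mu>0$ and $0<\delta\le1$. Suppose that $m=m_Y(\delta/(144d^2))$ is finite. Let $f:X\to Y$ be $K$-convex with*

$$\|f(x)-f(x_0)\|\le\|x-x_0\|\qquad(\|x-x_0\|\le3d/\mu).$$

*Then there is a set $H$ of at most $C_d\,m^d(\log m)^{2d^2+d}$ points with the following property. For every unit vector $k^0\in K$, every $T_0\in\partial^{\le}_{\varepsilon k^0}f(x_0)$ and every $z^*\in K^*\setminus\{0\}$, there are $x\in H$ and $T\in L(X,Y)$ such that*

$$T\in\partial^{z^*}f(x),\qquad\|x-x_0\|\le\frac1\mu,\qquad\|T-T_0\|\le\mu\varepsilon+\delta.$$

*Moreover, there is a Borel probability measure $\nu$ on the ball of radius $1/\mu$ about $x_0$ such that each of these pairs $(T_0,z^*)$ is served with accuracy $\mu\varepsilon+\delta$ on a set of $\nu$-measure at least $(7dm)^{-d}$.*

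**Proof.** We may assume that $x_0=0$ and $f(0)=0$, and consider only functionals with $\|z^*\|=1$. Put $R=1/\mu$. For a pair $(T_0,z^*)$ as in the statement, $x_0^*=z^*\circ T_0$ satisfies

$$x_0^*(x)\le z^*(f(x))+\varepsilon\qquad(x\in X). \tag{15}$$

Suppose first that $\mu\varepsilon\ge3$. Applying (15) on the sphere of radius $3R$ gives $\|x_0^*\|\le1+\mu\varepsilon/3$. The subgradients of $z^*\circ f$ at $0$ have norm at most one, so their distance from $x_0^*$ is at most $2+\mu\varepsilon/3\le\mu\varepsilon$. By Lemma 1 we may take $H=\{0\}$ and the point mass at $0$.

Now let $\mu\varepsilon<3$. Put $\theta=\delta/6$ and $\kappa=\mu\varepsilon+3\theta$, and note that $m\ge1/\theta$. Take $u$ from Lemma 5, and take $w^*$ from Lemma 6 with $\gamma=\theta/2$ and $U=12d^2$. Then $w^*(u)\le\theta m$.

Write $z^*=z_1^*+z_2^*$, where $z_1^*=z^*\wedge w^*$ and $z_2^*=(z^*-w^*)^+$. Both functionals are positive. Since $z_2^*(u)\le\theta$, the convex function $z_2^*\circ f$ is $\theta$-Lipschitz on the ball of radius $2R$. Define

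$$F=\frac1\theta\big(w^*\circ f+\kappa\|\cdot\|\big),\qquad G=\frac1\theta\big(z_1^*\circ f-x_0^*+\kappa\|\cdot\|\big).$$

The function $F$ does not depend on $k^0$, $T_0$ or $z^*$. We check the assumptions of Theorem 2 for the family of all these $G$, with $\Omega=\{\|x\|<R\}$.

Both $G$ and $F-G$ are convex, because $0\le z_1^*\le w^*$. For $\|x\|=R$, inequality (15) gives

$$\theta G(x)\ge-\varepsilon-\theta R+\kappa R=2\theta R.$$

As $G(0)=0$, convexity yields $G(x)\ge2\|x\|$ for $\|x\|\ge R$. This proves (ii). If $x\in E(G)$, the subgradient inequality gives $G(x)\le|x|_\infty\le\|x\|$. Thus $x\in\Omega$, which proves (iii). Finally, by (3), every subgradient $v$ of $F$ on $\Omega$ satisfies

$$|v|_1\le d\,\frac{w^*(u)+\kappa}{\theta}\le d\Big(m+\frac3\theta+3\Big)\le7dm.$$

Take $H$ and $\nu$ from Theorem 2 with $M=7dm$.

It remains to show that every $x\in E(G)$ serves $(T_0,z^*)$. By the sum rule and (3), there is $x_1^*\in\partial(z_1^*\circ f)(x)$ with $\|x_1^*-x_0^*\|\le\kappa+\theta$. Choose any $x_2^*\in\partial(z_2^*\circ f)(x)$. Then $\|x_2^*\|\le\theta$, and $x_1^*+x_2^*\in\partial(z^*\circ f)(x)$ satisfies

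$$\|x_1^*+x_2^*-x_0^*\|\le\mu\varepsilon+5\theta<\mu\varepsilon+\delta.$$

Lemma 1 provides the operator $T$. ∎

**Definition 3.** Let $N(X,Y,\delta)$ be the least integer $N$ with the following property, or $\infty$ if there is none. For every 1-Lipschitz $K$-convex $f:X\to Y$, all $x_0\in X$ and $\varepsilon,\mu>0$, every unit vector $k^0\in K$ and every $T_0\in\partial^{\le}_{\varepsilon k^0}f(x_0)$, there are at most $N$ points within distance $1/\mu$ of $x_0$ such that, for each $z^*\in K^*\setminus\{0\}$, one of them serves $(T_0,z^*)$ with accuracy $\mu\varepsilon+\delta$.

**Corollary 1.** *Let $\dim X=d<\infty$, $\dim Y\ge2d$ and $0<\delta\le(100d^3)^{-1}$. Then $N=N(X,Y,\delta)$ satisfies (2). In particular, the following hold with constants $c,C>0$ depending only on $d$, and in b) also on $p$.*

a) *For $Y=l_\infty^n$ with $n\ge2d$,*

$$c\,(n/\delta)^d\le N\le C\,(n/\delta)^d\big(\log(n/\delta)\big)^{2d^2+d}.$$

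b) *For an infinite-dimensional space $Y=L_p$, including $l_p$, with $1\le p<\infty$,*

$$c\,\delta^{-pd}\le N\le C\,\delta^{-pd}\big(\log(1/\delta)\big)^{2d^2+d}.$$

c) *For $Y=c_0$ and for infinite-dimensional spaces $C(Q)$ and $L_\infty$, we have $N=\infty$.*

**Proof.** Apply Theorem 1 with $\mu=\delta/\varepsilon$ for the lower bound and Theorem 3 for the upper bound. Then insert the values from Example 1. ∎

**Remarks.** In Theorem 1, every probability measure gives mass at most $m^{-d}$ to one of the cubes. The probabilistic assertion of Theorem 3 is therefore optimal up to constant factors in cases a) and b). For finite sets, the logarithmic gap in (2) remains open.

Theorem 3 requires neither order completeness nor a base of $K$. This matters in case b), because the cone of an infinite-dimensional Banach lattice has no weakly compact base, contrary to the closing remark of [6]. Such a base would contain a weakly convergent disjoint sequence. Its limit would be disjoint from every term and lie in their closed span, so it would be $0$, which belongs to no base.
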